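\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\G{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\eps{\varepsilon}
\def\Dc{\Delta_{\mathrm{col}}}
\def\Dr{\Delta_{\mathrm{row}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{High-Rank Matrix Completion\\ near the Counting Bound via the Pl\"ucker Norm}
\author{Claude}
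\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
An $m\times n$ matrix of rank $r$ can be identified from its observed entries only if at most $(m-r)(n-r)$ entries are missing, with at most $m-r$ in any column and at most $n-r$ in any row. This paper proves that, up to a polylogarithmic factor, these three conditions also suffice for efficient completion. The result holds for every size, every rank and every deterministic pattern, for matrices with uniformly random singular vectors and arbitrary singular values. The algorithm is gradient descent on the logarithm of the norm of a vector of Pl\"ucker coordinates. It does not use the rank, converges at a rate independent of the condition number, and is stable under noise. When the rank is close to full, nuclear norm minimization is shown to tolerate polynomially fewer missing entries.
\end{abstract}}

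\maketitle

%%%%%%%%
\section{Introduction}

\subsection{Matrix Completion at High Rank}
In matrix completion one recovers a real $m\times n$ matrix $X$ of rank $r$ from its entries in a pattern $\Omega\subset[m]\times[n]$. The redundancy that makes this possible is measured by the \emph{coranks}
$$a=m-r,\qquad b=n-r.$$
The matrices of rank $r$ have codimension $ab$, so at most $ab$ entries may be missing. Each column and each row needs $r$ observations, so a column may miss at most $a$ entries and a row at most $b$. We call these three conditions the \emph{counting bound}.

The counting bound leaves much room even when the rank is almost full. It allows an $n\times n$ matrix of rank $n-\sqrt n$ to lose its whole diagonal. We ask how much of this room an efficient algorithm can use.

\subsection{Random Patterns}
The algorithmic theory that began with \cite{candes2009,recht2011} samples $\Omega$ at random. It has since been refined in sampling rate \cite{hariri,yan} and in running time \cite{kelner}. Its guarantees ask for $r(m+n)$ observations times a large factor, which exceeds $mn$ once $r$ is comparable with $\min\{m,n\}$. At high rank the meaningful quantity is the number of missing entries, and a guarantee should be compared with $ab$.

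\subsection{Deterministic Patterns}
The algebraic theory \cite{singer,kiraly} asks which fixed patterns give a generic matrix finitely many completions, or only one. Using Pl\"ucker coordinates, Tsakiris \cite{tsakiris} constructed such patterns in every rank; see also \cite{nicklasson}. Brakensiek et al.\ \cite{brakensiek} characterized finite completability when one corank is at most three. These results show that high-rank matrices are often identifiable. As noted in \cite[\S2]{tsakiris}, however, efficient algorithms for this regime have been lacking, and nuclear norm minimization was expected to fail there.

\subsection{Related Work}
The closest algorithmic result we know concerns positive semidefinite matrices with missing diagonal. There, trace minimization succeeds for a random column space once the corank exceeds a constant times $\sqrt n$, by the connection with ellipsoid fitting \cite{saunderson,bandeira}. That argument depends on positivity and on the pattern. The term \emph{high-rank matrix completion} is also used for data on unions of subspaces or on varieties of low dimension \cite{eriksson,ongie}. We assume no such structure.

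\subsection{Paper Contributions}
This paper contributes the following.
\begin{enumerate}
\item An algorithm that completes a matrix with random singular vectors from \emph{every} pattern that satisfies the counting bound with polylogarithmic slack (Theorem \ref{thm:exact}).
\item Error bounds for matrices that are only approximately singular, and for noisy observations (Theorem \ref{thm:general} and Corollary \ref{cor:noise}).
\item A proof that, for $m\le n$ and $r\ge m/2$, nuclear norm minimization falls short of the counting bound by a factor of at least $m/a$, up to logarithms (Proposition \ref{prp:nuclear}).
\end{enumerate}
The results are stated in \S\ref{sec:main}. The probabilistic tools are in \S\ref{sec:prelim}, and the steps of the analysis in \S\ref{sec:weighted}. We compare methods in \S\ref{sec:literature} and give all proofs in \S\ref{sec:proofs}.

%%%%%%%%
\section{Main Results}\label{sec:main}

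\subsection{Notation}
After transposing, we assume $m\le n$, and $n\ge2$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Singular values are listed in \emph{increasing} order, $\sigma_1\le\dots\le\sigma_m$.

Let $M\ne\emptyset$ be the complement of $\Omega$ and let $K=\#M$. Let $\Dc$ and $\Dr$ be the largest numbers of missing entries in a column and in a row. We write $\RR^M$ for the space of matrices supported on $M$, and $\pi_M$ for the orthogonal projection onto it.

\begin{definition}
For an integer $1\le a\le m$ put $b=a+n-m$. The \emph{load} of $\Omega$ at corank $a$ is
$$\mu_a(\Omega)=\Big(\frac{K}{ab}+\frac{\Dc}{a}+\frac{\Dr}{b}\Big)^{1/2}.$$
\end{definition}

By the counting bound, a pattern that is finitely completable in rank $r$ has $\mu_{m-r}(\Omega)\le\sqrt3$.

\begin{definition}
A random matrix is \emph{isotropic} if its distribution is invariant under left and right multiplication by orthogonal matrices.
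\end{definition}

One example is $U\Sigma V^\top$, with $U,V$ independent Haar orthogonal matrices and $\Sigma$ arbitrary. Another is a product $G_1SG_2$, with independent standard Gaussian factors of sizes $m\times r$ and $r\times n$ and any fixed $r\times r$ matrix $S$. The pattern is always fixed independently of the matrix.

\subsection{The Algorithm}
The Pl\"ucker coordinates of the row space of $[\,\eps I_m\ \ Z\,]$ are, up to sign, the minors of $Z$ of all sizes, with those of size $k$ multiplied by $\eps^{m-k}$. By the Cauchy--Binet formula, their Euclidean norm is
$$\det(ZZ^\top+\eps^2I)^{1/2}.$$
This \emph{Pl\"ucker norm} has order $\eps^{m-\operatorname{rank}Z}$ as $\eps\to0$. The gradient of its logarithm is $(ZZ^\top+\eps^2I)^{-1}Z$. The step size will be given by
\begin{align*}
p_\eps(Z)&=\tfrac{\eps}{m}\tr(ZZ^\top+\eps^2I_m)^{-1},\\
q_\eps(Z)&=\tfrac{\eps}{n}\tr(Z^\top Z+\eps^2I_n)^{-1}.
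\end{align*}
We suppose that some upper bound for $\|X\|$ is known, and scale it to $1$.

\begin{alg}\label{alg}
Let $Z_0$ equal $X$ on $\Omega$ and $0$ on $M$. For $k=0,1,2,\dots$ set $\eps_k=n2^{-k}$ and
\begin{align*}
s_k&=\max_{j\le k}\ p_{\eps_j}(Z_j)\,q_{\eps_j}(Z_j),\\
Z_{k+1}&=Z_k-s_k^{-1}\,\pi_M\big((Z_kZ_k^\top+\eps_k^2I)^{-1}Z_k\big).
\end{align*}
\end{alg}

Since $nq_\eps=mp_\eps+(n-m)/\eps$, an iteration costs $O(m^2n)$ arithmetic operations.

\subsection{The Patterns}
In the following statements, $C$ is a sufficiently large absolute constant and
$$\Lambda=(C\log n)^C.$$

\begin{thm}\label{thm:exact}
Let $X$ be isotropic, of rank at most $r<m$, with $\|X\|\le1$. Let $\Omega$ be any pattern with $\mu_{m-r}(\Omega)\le1/\Lambda$. With probability at least $1-n^{-10}$, Algorithm \ref{alg} satisfies
$$\|Z_k-X\|_F\le n^2\,2^{-k}\qquad\text{for all }k\ge0.$$
\end{thm}

Thus $O(\log(n/\eta))$ iterations give accuracy $\eta$, whatever the condition number. Theorem \ref{thm:exact} is the case $\sigma_a=0$ of a statement with no rank assumption.

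\begin{thm}\label{thm:general}
Let $X$ be isotropic with $\|X\|\le1$, and suppose that $\mu_a(\Omega)\le1/\Lambda$. With probability at least $1-n^{-10}$,
$$\|Z_k-X\|_F\le\Lambda\,\eps_k\sqrt{\frac{Kmn}{ab^2}}$$
for all $k$ such that $\eps_k\ge\sigma_a(X)$.
\end{thm}

\begin{cor}\label{cor:noise}
In the setting of Theorem \ref{thm:exact}, suppose that $\|X\|\le1/2$. Let $N$ be an independent standard Gaussian matrix and let $0<\xi\le1/(6\sqrt n)$. Run Algorithm \ref{alg} on the observed entries of $X+\xi N$, and stop at the last $k$ with $\eps_k\ge3\xi\sqrt b$. With probability at least $1-2n^{-10}$,
$$\|\pi_M(Z_k-X)\|_F\le7\Lambda\,\xi\sqrt{Kmn/(ab)}.$$
\end{cor}

The standard convex relaxation does not have the reach of Theorem \ref{thm:exact}.

\begin{prp}\label{prp:nuclear}
In the setting of Theorem \ref{thm:exact}, suppose that $X$ has rank exactly $r\ge m/2$. The probability that $X$ minimizes the nuclear norm among its completions is at most
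$$\Lambda\sqrt{\frac{a^2b}{mK}}+n^{-10}.$$
\end{prp}

\begin{ex}
Let $m=n$ and let $M$ be the diagonal. Identifiability requires $a\ge\sqrt n$, and Algorithm \ref{alg} succeeds for $a\ge2\Lambda^2\sqrt n$. Nuclear norm minimization fails between that value and $n^{2/3}$, up to logarithms. The patterns of \cite[Theorem 2]{tsakiris}, which can be completed by linear algebra, contain a fully observed $(r+1)\times r$ submatrix. Here that requires $a>n/2$.
\end{ex}

\begin{ex}
Let $n\ge2m$, so that $b\ge n/2$. An adversary who does not see $X$ may delete any $a/(5\Lambda^2)$ entries from each column, provided that no row loses more than $n/(5\Lambda^2)$. Algorithm \ref{alg} still recovers $X$.
\end{ex}

\subsection{Regimes}
\myparagraph{Rank} The theorems hold in every rank, but they are aimed at $r$ comparable with $m$, and especially at $a=o(m)$. For $r\ll m$ the classical theory allows most entries to be missing and is stronger. The hypothesis on the load forces $a\ge\Lambda^2$.

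\myparagraph{Number of missing entries} Each of the three terms of the load is necessary, so only the factor $\Lambda$ can be improved. We have not optimized it, and we do not know whether a constant would do. The theorems do not give an exact description of the uniquely completable patterns. They concern isotropic matrices, which is a stronger assumption than genericity.

%%%%%%%%
\section{Probabilistic Preliminaries}\label{sec:prelim}

\subsection{Conventions}
Since $n\ge m\ge a\ge\Lambda^2$, we may assume that these numbers exceed any absolute constant. We write $f\lesssim g$, or $f=\tilde O(g)$, if $|f|\le(\log n)^{O(1)}g$. The exponent is absolute. In particular, it does not depend on $C$ or on the parameter $\theta$ introduced in \S\ref{sec:weighted}.

For a random variable $Q$, we write $Q\prec w$ if
$$\|Q\|_{L^p}\le(p\log n)^{O(1)}w\qquad\text{for all }p\ge2.$$
Such bounds can be added, multiplied and maximized over $n^{O(1)}$ variables. By Markov's inequality, $Q\prec w$ implies that $Q\lesssim w$ with probability at least $1-e^{-\log^4n}$. We call such a probability \emph{overwhelming}.

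\subsection{A Matrix Poincar\'e Inequality}
Let $3\le d\le n$, and let $(A_\alpha)$ be an orthonormal basis of the skew-symmetric $d\times d$ matrices. For a function of $V\in\SO(d)$, let $\partial_\alpha$ be the derivative in the direction $A_\alpha V/\sqrt d$. A \emph{unit derivative} is a combination $\partial=\sum_\alpha c_\alpha\partial_\alpha$ with $\sum c_\alpha^2=1$. With this scaling, Haar measure satisfies the Poincar\'e inequality
\begin{align}
\operatorname{Var}f\le O(1)\ \EE\sum_\alpha(\partial_\alpha f)^2 \label{eq:poincare}
\end{align}
for Lipschitz $f$ \cite[Chapter 5]{meckes}. The same holds for a product of two copies. Derivatives of Lipschitz functions are understood almost everywhere.

For a family of matrices $(F_\alpha)$, define the norm
$$v(F_\alpha)=\max\Big\{\Big\|\sum_\alpha F_\alpha F_\alpha^\top\Big\|,\Big\|\sum_\alpha F_\alpha^\top F_\alpha\Big\|\Big\}^{1/2}.$$
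The following is a form of an inequality of Huang and Tropp \cite{huang}; see also \cite{aoun}. We include its short proof.

\begin{lem}\label{lem:poincare}
Let $F$ be a Lipschitz function on $\SO(d)$ whose values are matrices with at most $n^2$ rows and columns. For every odd integer $q\ge\log n$,
$$\big(\EE\|F-\EE F\|^{2q}\big)^{\frac1{2q}}\le O(q)\,\big(\EE\,v(\partial_\alpha F)^{2q}\big)^{\frac1{2q}}.$$
In particular, $v(\partial_\alpha F)\prec w$ implies $\|F-\EE F\|\prec w$.
\end{lem}

Two rules will suffice for estimating $v$.

\begin{lem}\label{lem:rules}
\emph{(a)} Let $(\Xi_\alpha)$ be an orthonormal family of matrices. Then $\sum_\alpha(z^\top\Xi_\alpha z')^2\le\|z\|^2\|z'\|^2$ for all vectors $z,z'$, and
$$v(B_1\Xi_\alpha B_2)\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|.$$

\emph{(b)} Let $y_\alpha\in\RR^M$ satisfy $\|\sum c_\alpha y_\alpha\|_F\le\ell$ whenever $\sum c_\alpha^2=1$. If $B_1$ and $B_2$ have columns $\beta_i$ and $\beta'_j$, then $v(B_1y_\alpha B_2^\top)^2$ is at most $\ell^2$ times the larger of
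$$\Big\|\sum_{(i,j)\in M}\|\beta_j'\|^2\beta_i\beta_i^\top\Big\|,\qquad\Big\|\sum_{(i,j)\in M}\|\beta_i\|^2\beta'_j\beta_j'^\top\Big\|.$$
\end{lem}

%%%%%%%%
\section{The Iteration in Weighted Coordinates}\label{sec:weighted}

We work under the hypotheses of Theorem \ref{thm:general} and write $\mu=\mu_a(\Omega)$. Note that $\mu\ge a^{-1/2}$ and $\sqrt{K/b}\le\mu\sqrt a$.

Condition on the singular values and on the determinants of the orthogonal factors. Then $X=U\Sigma V^\top$, where $U\in\SO(m)$ and $V\in\SO(n)$ are independent and Haar distributed. The fixed matrix $\Sigma$ has the entry $\pm\sigma_l$ in position $(l,l+n-m)$ and zeros elsewhere. All iteration indices are assumed to satisfy $\eps_k\ge\sigma_a$.

\myparagraph{The weights} Let $D$ be the $m\times m$ diagonal matrix whose $l$th entry is $1/(2^sa)$, where $s\ge0$ is the least integer with $l\le2^sa$. Define the $n\times n$ matrix $D'$ in the same way, with $b$ in place of $a$. Each has $O(\log n)$ distinct eigenvalues, and
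$$\|D\|=1/a,\qquad\|D'\|=1/b,\qquad\tr D+\tr D'\lesssim1.$$
Put
$$\Gamma=\sqrt m\,D^{1/2}U^\top,\qquad\Gamma'=\sqrt n\,D'^{1/2}V^\top,$$
with columns $\gamma_i$ and $\gamma'_j$. We measure an error $y\in\RR^M$ through the linear map
$$\A y=\Gamma y\Gamma'^\top,\qquad\text{with adjoint }\ \A^*B=\pi_M(\Gamma^\top B\Gamma').$$
Norms of maps between matrix spaces are those induced by $\|\cdot\|_F$. The weights depend neither on $\eps$ nor on the sizes of the singular values. This is why the condition number will play no role.

\myparagraph{The recursion} Define the deterministic numbers
$$h_k=\sqrt{p_{\eps_k}(X)q_{\eps_k}(X)},\quad H_k=\max_{j\le k}h_j,\quad x_k=\frac{h_k}{H_k},$$
and the normalized errors
$$y_k=H_k(Z_k-X)\in\RR^M.$$
For an $m\times n$ matrix $E$, write $\hat E=\big[\begin{smallmatrix}0&E\\-E^\top&0\end{smallmatrix}\big]$. Let $L=\lceil\log_2(4n)\rceil$.

\begin{lem}\label{lem:normal}
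There are deterministic matrices
$$\Phi_k=\begin{bmatrix}P_k&-R_k\\R_k^\top&Q_k\end{bmatrix},\qquad\|\Phi_k\|\le12,$$
with $P_k,Q_k$ diagonal and $\tr DP_k=\tr D'Q_k=x_k$, such that the following hold.

\emph{(a)} With $\Psi=\Phi_k(I+\hat E\Phi_k)^{-1}$, put $B_k(E)=-\Psi_{12}$ and $g_k(E)=\tr(D\Psi_{11})\tr(D'\Psi_{22})$. Then
\begin{align}
y_{k+1}&=\frac{H_{k+1}}{H_k}\Big(y_k-t_k^{-1}\A^*B_k(\A y_k)\Big),\label{eq:rec}\\
t_k&=\max_{j\le k}\ (H_j/H_k)^2\,g_j(\A y_j).\label{eq:t}
\end{align}

\emph{(b)} We have $H_{k+1}\le2H_k$ and $H_{k+1}(1-x_k^2)\le H_k$. Among any $L$ consecutive indices there is one with $x_k=1$.

\emph{(c)} There is a set of $n^{O(1)}$ of the $\Phi_k$ such that every $\Phi_k$ is within $n^{-10}$ of one of them. All but $O(n\log n)$ indices satisfy $\|R_k\|\le n^{-10}$.
\end{lem}

We have $B_k(0)=R_k$, and the differential of $B_k$ at $0$ is
$$\B_k(E)=P_kEQ_k-R_kE^\top R_k.$$

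\myparagraph{Estimates at the true matrix} Let $\Gamma_{(j)}$ be the matrix with columns $\gamma_i$ for $(i,j)\in M$. Let $T$ and $T'$ be the diagonal matrices that count the missing entries in each row and in each column.

\begin{lem}\label{lem:static}
With overwhelming probability $U$ satisfies, for all $j,k$,
\begin{align}
&\|\Gamma_{(j)}\|\lesssim1,\qquad\|\Gamma T^{1/2}\|\lesssim\mu\sqrt b,\label{eq:U1}\\
&\|\Gamma_{(j)}^\top P_k\Gamma_{(j)}-x_kI\|\lesssim\mu.\label{eq:U2}
\end{align}
For every such $U$, with overwhelming probability $V$ satisfies, for all $j,k$,
\begin{align}
&\|\gamma'_j\|\lesssim1,\qquad\|\Gamma'T'^{1/2}\|\lesssim\mu\sqrt a,\label{eq:V1}\\
&\|\A\|\lesssim1,\qquad\|\A^*\B_k\A-x_k^2I\|\lesssim\mu,\label{eq:V2}\\
&\|\A^*R_k\|_F\lesssim\sqrt{K/b}.\label{eq:V3}
\end{align}
\end{lem}

Outside the proof of this lemma, $U$ is fixed and satisfies \eqref{eq:U1}--\eqref{eq:U2}, and derivatives are taken in $V$. Applying \eqref{eq:U1} column by column gives
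\begin{align}
\|\Gamma y\|_F\lesssim\|y\|_F,\qquad\|\pi_M(\Gamma^\top F)\|_F\lesssim\|F\|_F\label{eq:onesided}
\end{align}
for all $y\in\RR^M$ and all $F$.

Let $\G\subset\SO(n)$ be the event \eqref{eq:V1}--\eqref{eq:V3}, and let $\G^+$ be its closed $n^{-10}$-neighborhood in the Frobenius distance. The left sides of these inequalities are $O(n^3)$-Lipschitz in $V$. Hence the inequalities hold on $\G^+$ with doubled constants.

\myparagraph{Confinement of the iterates} By \eqref{eq:V2}, the recursion is stable as long as $\|\A y_k\|$ is small. But $\|\A y_k\|_F$ can be of order $\sqrt{K/b}$, which is large near the counting bound. The main task is therefore to show that the error never concentrates in a few singular directions.

Fix $\theta=(\log n)^{-C_1}$, with $C_1$ a sufficiently large absolute constant. Then take $C$ so large that $\mu\le\theta^5$. Say that $V$ is \emph{$k$-regular} if $V\in\G^+$ and
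$$\|\Gamma y_j\|\le2\theta^2,\qquad\|\A y_j\|\le2\theta\qquad\text{for all }j<k.$$
Call $k$ \emph{quiet} if $k\ge20L^2$ and $\|R_j\|\le n^{-10}$ for $k-20L^2\le j<k$. By Lemma \ref{lem:normal}(c), only $\tilde O(n)$ indices are not quiet.

\begin{lem}\label{lem:stability}
Let $V$ be $k$-regular and let $j\le k$.

\emph{(a)} $\|y_j\|_F\lesssim\sqrt{K/b}$. If $j$ is quiet, then $\|y_j\|_F\le n^{-5}$.

\emph{(b)} $\|\partial y_j\|_F\lesssim b^{-1/2}$ for every unit derivative $\partial$.

\emph{(c)} Let $S=I-2\Pi$, where $\Pi$ is an orthogonal projection of rank two that commutes with $D'$. If $VS$ is also $k$-regular, then $\|y_j(V)-y_j(VS)\|_F\lesssim1$.
\end{lem}

Part (b) and Lemma \ref{lem:poincare} will show that $\A y_k$ is close to its mean in operator norm. Part (c) will show that the mean is small. Together they give the key step.

\begin{prp}\label{prp:confinement}
With probability at least $1-n^{-48}$, the matrix $V$ is $k$-regular for every $k$.
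\end{prp}

%%%%%%%%
\section{Comments on Existing Literature}\label{sec:literature}

Minimizing a regularized log-determinant is the rank heuristic of Fazel, Hindi and Boyd \cite{fazel}. Algorithm \ref{alg} is the gradient form of iteratively reweighted least squares of Mohan and Fazel \cite{mohan}, with a different step size; see also \cite{fornasier}. The usual step is $\eps^2$. Ours is about $\eps^2mn/(ab)$ in the last phase, which matches the curvature along $\RR^M$. Local convergence of a second-order variant was proved at low rank by K\"ummerle and Mayrink Verdun \cite{kummerle}. What is new here is the global guarantee, its range of patterns, and its independence of the spectrum.

Ma, Wang, Chi and Chen \cite{ma} showed that gradient iterates for low-rank problems remain in a well-behaved region. They use leave-one-out sequences and a random pattern. We follow the same general strategy, but our pattern is arbitrary. We treat the whole trajectory as a function of $V$ and apply the inequality of \cite{huang} to it. Passing from a ridge inverse to the resolvent of a block matrix is a standard device in random matrix theory.

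%%%%%%%%
\section{Proofs}\label{sec:proofs}

The results of \S\ref{sec:main} rest on those of \S\ref{sec:prelim} and \S\ref{sec:weighted}, so they are proved last.

\subsection{Proofs for \S\ref{sec:prelim}}

\myparagraph{Proof of Lemma \ref{lem:poincare}}
Replacing $F$ by $\big[\begin{smallmatrix}0&F\\F^\top&0\end{smallmatrix}\big]$, we may assume that it is symmetric, of size $n_0\le2n^2$. Let $J=F(V)-F(V')$, with $V'$ an independent copy of $V$. Let $v,v'$ be the values of $v(\partial_\alpha F)$ at $V,V'$. Since $q$ is odd, $\EE J^q=0$.

In an eigenbasis of $J$, the entries of $\partial(J^q)$ are those of $\partial J$ multiplied by divided differences of $\lambda\mapsto\lambda^q$. Hence
$$\|\partial(J^q)\|_F^2\le2q^2\tr\big(J^{2q-2}(\partial J)^2\big).$$
Apply \eqref{eq:poincare} to each entry of $J^q$, and then H\"older's inequality:
\begin{align*}
\EE\tr J^{2q}&\le O(q^2)\,\EE\big[(v^2+v'^2)\tr J^{2q-2}\big]\\
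&\le O(q^2)\,n_0^{1/q}(\EE v^{2q})^{1/q}(\EE\tr J^{2q})^{1-1/q}.
\end{align*}
We have $n_0^{1/q}=O(1)$, and Jensen's inequality gives $\EE\|F-\EE F\|^{2q}\le\EE\tr J^{2q}$. \qed

\myparagraph{Proof of Lemma \ref{lem:rules}}
The first claim in (a) is Bessel's inequality for $zz'^\top$. Summing it over the columns of $B_2$ gives
$$\sum_\alpha\|z^\top B_1\Xi_\alpha B_2\|^2\le\|B_1\|^2\|B_2\|_F^2$$
for unit $z$. The transposed estimate completes (a).

For (b), compose the map $(c_\alpha)\mapsto\sum c_\alpha y_\alpha$, of norm at most $\ell$, with $y\mapsto z^\top B_1yB_2^\top$. Comparing Hilbert--Schmidt norms gives
$$\sum_\alpha\|z^\top B_1y_\alpha B_2^\top\|^2\le\ell^2\sum_{(i,j)\in M}(z^\top\beta_i)^2\|\beta'_j\|^2.$$
Again the transposed estimate completes the proof. \qed

\subsection{Proofs for \S\ref{sec:weighted}}

\myparagraph{Proof of Lemma \ref{lem:normal}}
Fix $k$, and write $\eps=\eps_k$, $p=p_\eps(X)$ and $q=q_\eps(X)$. For every $Z$, the matrix $G(Z)=(\eps I+\hat Z)^{-1}$ exists and has blocks
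\begin{align*}
G_{11}&=\eps(ZZ^\top+\eps^2I)^{-1},\qquad G_{22}=\eps(Z^\top Z+\eps^2I)^{-1},\\
G_{12}&=-G_{21}^\top=-(ZZ^\top+\eps^2I)^{-1}Z.
\end{align*}
Put $W=\diag\big((p/q)^{1/4}\Gamma,(q/p)^{1/4}\Gamma'\big)$, and define $\Phi_k$ by $G(X)=H_kW^\top\Phi_kW$. Explicitly,
\begin{align*}
P_k&=\frac{x_k\eps}{mp}\,D^{-1}(\Sigma\Sigma^\top+\eps^2I)^{-1},\\
Q_k&=\frac{x_k\eps}{nq}\,D'^{-1}(\Sigma^\top\Sigma+\eps^2I)^{-1},\\
R_k&=\frac{D^{-1/2}(\Sigma\Sigma^\top+\eps^2I)^{-1}\Sigma D'^{-1/2}}{H_k\sqrt{mn}}.
\end{align*}
The trace identities follow.

The numbers $\eps/(\sigma_l^2+\eps^2)$ are nonincreasing in $l$ and have sum $mp$. The first $a$ of them are within a factor $2$ of each other, because $\sigma_a\le\eps$. So the $l$th is at most $2mp/\max\{l,a\}$. Since $D_{ll}^{-1}\le2\max\{l,a\}$, we get $\|P_k\|\le4$. Likewise $\|Q_k\|\le4$.

For $R_k$, fix $l$ and put $l_1=\max\{l,a\}$ and $l_2=l_1+n-m$. Choose $j\le k$ with
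$$\max\{\sigma_l,\eps\}\le\eps_j<2\max\{\sigma_l,\eps\}.$$
Then $\sigma_l/(\sigma_l^2+\eps^2)\le2/\eps_j$. The first $l_1$ singular values are at most $\eps_j$, so
\begin{align}
H_k\ge h_j\ge\frac1{2\eps_j}\sqrt{\frac{l_1l_2}{mn}}.\label{eq:hlower}
\end{align}
The only possibly nonzero entry in row $l$ of $R_k$ is therefore at most $8$ in absolute value. These entries lie in distinct columns, so $\|\Phi_k\|\le12$.

(a) With $E=\A y_k$ we have $\hat E=H_kW(\hat Z_k-\hat X)W^\top$. Hence
\begin{align*}
G(Z_k)&=G(X)\big(I+(\hat Z_k-\hat X)G(X)\big)^{-1}\\
&=H_kW^\top\Phi_k(I+\hat E\Phi_k)^{-1}W.
\end{align*}
The $(1,2)$ block shows that the projected gradient equals $H_k\A^*B_k(E)$. Since $\Gamma\Gamma^\top=mD$ and $\Gamma'\Gamma'^\top=nD'$, the diagonal blocks give $p_\eps(Z_k)q_\eps(Z_k)=H_k^2g_k(E)$. Thus $s_k=H_k^2t_k$, and \eqref{eq:rec} follows.

(b) Halving $\eps$ multiplies $\eps/(\sigma^2+\eps^2)$ by at most $2$. So $h_{k+1}\le2h_k$, and $H_{k+1}/H_k\le\max\{1,2x_k\}$. The first two claims follow, since $2x(1-x^2)\le1$ on $[0,1]$.

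Also $1/(2n\eps_k)\le h_k\le1/\eps_k$, which gives $h_{k+L}>H_k$. The running maximum therefore increases at some index in $(k,k+L]$, and there $x=1$. Finally, $x_0=1$.

(c) As $\eps$ varies, the vector with the $2m$ coordinates
$$\frac{\eps^2}{\sigma_l^2+\eps^2},\qquad\frac{\eps\sigma_l}{\sigma_l^2+\eps^2}$$
traces a curve of length at most $2m$. Since $\eps p$ and $\eps q$ lie in $[1/(2n),1]$, the matrix $\Phi_k$ is an $n^{O(1)}$-Lipschitz function of this vector and of $x_k\in[0,1]$. This gives the first claim.

Row $l$ of $R_k$ is zero if $\sigma_l=0$. Otherwise its norm is at most $4n\min\{\sigma_l/\eps,\eps/\sigma_l\}$, which exceeds $n^{-10}$ for only $O(\log n)$ indices $k$. \qed

\myparagraph{Proof of Lemma \ref{lem:static}}
All left sides are $O(n^3)$-Lipschitz in $\Phi_k$. By Lemma \ref{lem:normal}(c), it suffices to prove each estimate, with $\prec$, for a fixed $k$.

\emph{The estimates for $U$.} The derivatives of $\Gamma$ in $U$ are $D^{1/2}\Xi_\alpha$, where the matrices $\Xi_\alpha=U^\top A_\alpha^\top$ are orthonormal. For a fixed matrix $F$, the product $\Gamma F$ has mean zero. Lemmas \ref{lem:poincare} and \ref{lem:rules}(a) give
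$$\|\Gamma F\|\prec\|F\|+\|F\|_F/\sqrt a.$$
Taking for $F$ a coordinate inclusion, or $T^{1/2}$, proves \eqref{eq:U1}.

The matrix $\Gamma_{(j)}^\top P_k\Gamma_{(j)}$ has mean $x_kI$. By Lemma \ref{lem:rules}(a), its derivatives have
$$v=O\big(\sqrt{\Dc/a}\,\|\Gamma_{(j)}\|\big)\prec\mu.$$
This proves \eqref{eq:U2}.

\emph{The estimates for $V$.} Fix $U$ satisfying \eqref{eq:U1}--\eqref{eq:U2}. Now $\partial_\alpha\Gamma'=D'^{1/2}\Xi_\alpha$, with $\Xi_\alpha=V^\top A_\alpha^\top$. The argument for \eqref{eq:U1} gives \eqref{eq:V1}. For $(i,j)\in M$, the scalar $\gamma_i^\top R_k\gamma'_j$ has mean zero and $v\lesssim b^{-1/2}$. This gives \eqref{eq:V3}.

For \eqref{eq:V2}, let $\B$ be one of the self-adjoint maps
$$E\mapsto E,\qquad E\mapsto P_kEQ_k,\qquad E\mapsto R_kE^\top R_k,$$
and put $\cH=\A^*\B\A$. Then
$$\partial_\alpha\cH=(\partial_\alpha\A)^*\B\A+\A^*\B(\partial_\alpha\A).$$
For the first summand, Lemma \ref{lem:rules}(a) gives, for any $B$,
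\begin{align*}
\sum_\alpha\|(\partial_\alpha\A)^*B\|_F^2&\le\frac1b\sum_{(i,j)\in M}\|B^\top\gamma_i\|^2\\
&=\frac1b\|B^\top\Gamma T^{1/2}\|_F^2\lesssim\mu^2\|B\|_F^2.
\end{align*}

For the second summand, let $y\in\RR^M$ with $\|y\|_F=1$. We have $(\partial_\alpha\A)y=\Gamma y\,\Xi_\alpha^\top D'^{1/2}$. If $\B(E)=P_kEQ_k$, the $(i,j)$ entry of $\A^*\B(\partial_\alpha\A)y$ is
$$\gamma_i^\top P_k\Gamma y\;\Xi_\alpha^\top\;D'^{1/2}Q_k\gamma_j'.$$
The sum of the squares over $\alpha$ and $(i,j)\in M$ is at most
$$O(b^{-1})\max_j\|\gamma'_j\|^2\,\|\Gamma y\|_F^2\,\|\Gamma T^{1/2}\|^2\prec\mu^2.$$
The same holds for $\B(E)=E$. If $\B(E)=R_kE^\top R_k$, the entry is
$$\gamma_i^\top R_kD'^{1/2}\;\Xi_\alpha\;(\Gamma y)^\top R_k\gamma'_j,$$
and the sum of squares is $\lesssim b^{-1}\|\Gamma y\|_F^2\|\Gamma'T'^{1/2}\|^2\prec\mu^2$. By \eqref{eq:onesided}, these bounds are uniform in $y$. Since $\cH$ is self-adjoint, we obtain
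\begin{align}
v(\partial_\alpha\cH)\le\mu\,\zeta\,(1+\|\A\|)\quad\text{for some }\zeta\prec1.\label{eq:vH}
\end{align}

Using $\EE\,\Gamma'_{lj}\Gamma'_{l'j'}=D'_{ll}\delta_{ll'}\delta_{jj'}$, we find that in the three cases $\EE\cH$ acts on the missing entries of column $j$ by
$$(\tr D')\Gamma_{(j)}^\top\Gamma_{(j)},\quad x_k\Gamma_{(j)}^\top P_k\Gamma_{(j)},\quad\Gamma_{(j)}^\top R_kD'R_k^\top\Gamma_{(j)}.$$
These matrices are $\tilde O(1)$, $x_k^2I+\tilde O(\mu)$ and $\tilde O(1/b)$, respectively.

In the first case $\|\cH\|=\|\A\|^2$. Let $u$ be the $L^{2q}$ norm of this bounded variable. Lemma \ref{lem:poincare}, \eqref{eq:vH} and the Cauchy--Schwarz inequality give $u\le q^{O(1)}(1+\sqrt u)$ for odd $q\ge\log n$. Hence $\|\A\|\prec1$. Now \eqref{eq:vH} gives $\|\cH-\EE\cH\|\prec\mu$ in the other two cases, which proves \eqref{eq:V2}. \qed

\myparagraph{Proof of Lemma \ref{lem:stability}}
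\emph{Estimates for one step.} Let $\|\Phi\|\le12$ and $\|E\|\le2\theta$, and put $\Psi=\Phi(I+\hat E\Phi)^{-1}$. The inverse has norm at most $2$, and $\|\Psi-\Phi\|=O(\theta)$. The differential of $\Psi$ in $E$ is $-\Psi(d\hat E)\Psi$. Replacing $\Phi$ by another such matrix $\Phi'$ changes $\Psi$ by
$$(I+\Phi\hat E)^{-1}(\Phi'-\Phi)(I+\hat E\Phi')^{-1}.$$
Since $\|D\|_F+\|D'\|_F\lesssim a^{-1/2}$, the following hold on this domain.
\begin{itemize}
\item $\|B_j(E)\|=O(1)$, and the differential of $B_j$ is within $O(\theta)$ of $\B_j$.
\item $|g_j(E)-x_j^2|\lesssim\theta$.
\item As functions of $(\Phi,E)$, in the Frobenius norm, $B$ is $O(1)$-Lipschitz and $g$ is $\tilde O(a^{-1/2})$-Lipschitz.
\end{itemize}

We have $\max_{i\le j}(H_i/H_j)^2x_i^2=1$. So regularity and \eqref{eq:t} give $|t_j-1|\lesssim\theta$ for $j<k$. With $t_j$ held fixed, consider
$$f_j(y)=\frac{H_{j+1}}{H_j}\big(y-t_j^{-1}\A^*B_j(\A y)\big)$$
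on the convex set $\{y\in\RR^M:\|\A y\|\le2\theta\}$. By \eqref{eq:V2}, its differential has norm at most $(H_{j+1}/H_j)(1-x_j^2)+\tilde O(\theta)$. By the choice of $\theta$, this is at most
$$\lambda_j:=\frac{H_{j+1}}{H_j}(1-x_j^2)+\frac1{10L}.$$
Lemma \ref{lem:normal}(b) shows that $\lambda_j\le1+1/(10L)$ always, and that $\lambda_j=1/(10L)$ at least once in every $L$ steps. Hence a product of $i$ consecutive $\lambda_j$ is at most $2^{1-\lfloor i/L\rfloor}$. In particular, for nonnegative sequences,
\begin{align}
u_{j+1}\le\lambda_ju_j+\delta_j\ \ (j<k)\ \Longrightarrow\ \max_{j\le k}u_j\lesssim u_0+\max_{j<k}\delta_j.\label{eq:accumulate}
\end{align}

(a) We have $y_0=-H_0\pi_M(X)$ and $H_0\le1/n$, so $\|y_0\|_F\le n^{-1/2}\le\sqrt{K/b}$. Moreover,
$$\|y_{j+1}\|_F\le\lambda_j\|y_j\|_F+\|f_j(0)\|_F,$$
and $\|f_j(0)\|_F=O(\|\A^*R_j\|_F)$. The first claim follows from \eqref{eq:V3} and \eqref{eq:accumulate}.

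If $j$ is quiet, the last $20L^2$ forcing terms are $\lesssim n^{-9}$. Everything earlier is multiplied by at most $2^{1-20L}$. This gives the second claim. We also record that
\begin{align}
\|\A^*B_j(\A y_j)\|_F\lesssim\sqrt{K/b}\le\mu\sqrt a\qquad(j<k).\label{eq:gradient}
\end{align}

(b) Put $u_j=\|\partial y_j\|_F$ and $u=\max_{j\le k}u_j$. We have $u_0\le1/n$ and $\|\partial\Gamma'\|_F\le b^{-1/2}$. For $j<k$, regularity gives
$$\|(\partial\A)y_j\|_F\le\|\Gamma y_j\|\,\|\partial\Gamma'\|_F\le b^{-1/2}.$$
For $B=B_j(\A y_j)$, \eqref{eq:onesided} gives
$$\|(\partial\A)^*B\|_F=\|\pi_M(\Gamma^\top B\,\partial\Gamma')\|_F\lesssim b^{-1/2}.$$
By \eqref{eq:t}, $|\partial t_j|\lesssim a^{-1/2}(u+b^{-1/2})$. Differentiating \eqref{eq:rec} and using \eqref{eq:gradient}, we obtain
$$u_{j+1}\le\lambda_ju_j+\tilde O(b^{-1/2}+\mu u).$$
So \eqref{eq:accumulate} gives $u\lesssim b^{-1/2}+\mu u$. The last term can be absorbed, because $\mu\le\theta^5$.

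(c) Mark quantities at $VS$ by $\flat$. Since $S$ commutes with $D'$, we have $\Gamma'^\flat=S\Gamma'$ and $\A^\flat y=(\A y)S$. Thus $y^\flat_j$ obeys \eqref{eq:rec}--\eqref{eq:t} with the original $\A$ and $H_j$, and with $\Phi_j$ replaced by
$$\diag(I,S)\,\Phi_j\,\diag(I,S).$$
This matrix is within $O(1)$ of $\Phi_j$ in the Frobenius norm, since $S-I$ has rank two. Also $\|\A y_j^\flat\|\le2\theta$ for $j<k$.

Put $u_j=\|y_j-y_j^\flat\|_F$ and $u=\max_{j\le k}u_j$. Then $u_0\le1$ and $|t_j-t_j^\flat|\lesssim a^{-1/2}(1+u)$. Subtract the two recursions, and apply \eqref{eq:gradient} at $VS$. This gives
$$u_{j+1}\le\lambda_ju_j+\tilde O(1+\mu u),$$
and $u\lesssim1$ follows as in (b). \qed

\myparagraph{Proof of Proposition \ref{prp:confinement}}
Arrange the matrices to be controlled in a single sequence:
$$F_{2k+1}=\theta^{-2}\,\Gamma y_k,\qquad F_{2k+2}=\theta^{-1}\A y_k.$$
Each is a Lipschitz function on all of $\SO(n)$, because Algorithm \ref{alg} is defined for every input. Let $\nu_0=0$ and $\nu_s=\max_{i\le s}\|F_i\|$. Let $\cE_s$ be the event that $V\in\G$ and $\nu_s\le1$.

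Suppose that $F=F_{s+1}$ belongs to the index $k$. If $k$ is quiet, then $\cE_{s+1}=\cE_s$ by Lemma \ref{lem:stability}(a). For the other indices we prove that
\begin{align}
\PP(\cE_s^c)\le n^{-48}\ \Longrightarrow\ \PP(\cE_s\setminus\cE_{s+1})\le n^{-50}.\label{eq:step}
\end{align}
There are only $\tilde O(n)$ such indices, and $\cE_0=\G$ has overwhelming probability. So \eqref{eq:step} gives the proposition by induction.

\emph{The cutoff.} Let $\chi=\chi_0\chi_1$, where
\begin{align*}
\chi_0&=\max\{0,1-n^{10}\dist(V,\G)\},\\
\chi_1&=\max\{0,\min\{1,2-\nu_s\}\}.
\end{align*}
Then $\chi=1$ on $\cE_s$. Where $\chi\ne0$, the matrix $V$ is $k$-regular and $\nu_s\le2$. There, Lemma \ref{lem:stability}, \eqref{eq:V2} and \eqref{eq:onesided} give
\begin{align}
\|F\|_F\lesssim\theta^{-2}\mu\sqrt a,\qquad|\partial\nu_s|\lesssim\theta^{-2}b^{-1/2}.\label{eq:crude}
\end{align}
In particular, $\|\chi F\|_F\le n$ everywhere.

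\emph{The fluctuation.} We work where $\chi\ne0$. Apply Lemma \ref{lem:rules}(b) to the family $\partial_\alpha y_k$, with $\ell\lesssim b^{-1/2}$. By \eqref{eq:U1} and \eqref{eq:V1},
$$v(\Gamma\,\partial_\alpha y_k)\lesssim\mu,\qquad v(\Gamma\,\partial_\alpha y_k\,\Gamma'^\top)\lesssim\mu.$$
If $F=F_{2k+2}$, its derivative has one more term, which comes from $\Gamma'$. In this case $\nu_s\le2$ includes the bound $\|\Gamma y_k\|\le2\theta^2$. Lemma \ref{lem:rules}(a) therefore gives
$$v(\Gamma y_k\Xi_\alpha^\top D'^{1/2})\lesssim\|\Gamma y_k\|+\frac{\|\Gamma y_k\|_F}{\sqrt b}\lesssim\theta^2+\mu.$$
In both cases, $v(\partial_\alpha F)\lesssim\theta+\mu\theta^{-2}$.

By \eqref{eq:crude}, differentiating $\chi_1$ adds $\tilde O(\mu\theta^{-4})$. Unit derivatives of $\chi_0$ are at most $n^{10}$, and they vanish almost everywhere on $\G$. Since $\mu\le\theta^5$,
$$v\big(\partial_\alpha(\chi F)\big)\le\tilde O(\theta)+n^{11}\mathbf 1_{V\notin\G}$$
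almost everywhere on $\SO(n)$. Apply Lemma \ref{lem:poincare} with the least odd $q\ge25\log n$. The second term has negligible $L^{2q}$ norm, because $\PP(\G^c)\le e^{-\log^4n}$. By Markov's inequality,
\begin{align}
\|\chi F-\EE\chi F\|\lesssim\theta\label{eq:fluctuation}
\end{align}
with probability at least $1-n^{-50}$.

\emph{The mean.} We use maps $V\mapsto V^\flat$ that preserve Haar measure. For any such map,
$$\EE\chi F=\tfrac12\EE(\chi F+\chi^\flat F^\flat).$$
The event that $V$ or $V^\flat$ lies outside $\cE_s$ contributes at most $2n^{-47}$. Outside that event, $\chi=\chi^\flat=1$.

First let $F=F_{2k+1}$, and fix a column $j$. Let $V^\flat$ be $V$ with row $j$ and one other row negated. This negates column $j$ of $X$, of all the iterates, and of $F$. So column $j$ of $\EE\chi F$ has norm at most $2n^{-47}$, and $\|\EE\chi F\|\le n^{-46}$.

Now let $F=F_{2k+2}$. Let $z\in\RR^m$ be a unit vector, and let $w$ be a unit eigenvector of $D'$. Choose a unit eigenvector $w'\perp w$, and put
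$$S=I-2ww^\top-2w'w'^\top,\qquad V^\flat=VS.$$
Since $\A^\flat y=(\A y)S$ and $Sw=-w$,
$$z^\top(F+F^\flat)w=\theta^{-1}\big\langle y_k-y_k^\flat,\ \A^*(zw^\top)\big\rangle.$$
When both $V$ and $V^\flat$ lie in $\cE_s$, Lemma \ref{lem:stability}(c) gives $\|y_k-y_k^\flat\|_F\lesssim1$. Also, by \eqref{eq:U1},
$$\EE\|\A^*(zw^\top)\|_F^2=(w^\top D'w)\sum_{(i,j)\in M}(\gamma_i^\top z)^2\lesssim\mu^2.$$
Thus $|z^\top(\EE\chi F)w|\lesssim\mu/\theta$. Since $D'$ has $O(\log n)$ eigenspaces, $\|\EE\chi F\|\lesssim\mu/\theta$.

In both cases, \eqref{eq:fluctuation} now gives $\|\chi F\|\lesssim\theta$ with probability at least $1-n^{-50}$. By the choice of $\theta$, this bound is less than $1$. Since $\chi=1$ on $\cE_s$, \eqref{eq:step} follows. \qed

\subsection{Proofs for \S\ref{sec:main}}

\myparagraph{Proof of Theorem \ref{thm:general}}
By Lemma \ref{lem:static}, Proposition \ref{prp:confinement} and Lemma \ref{lem:stability}(a), with probability at least $1-n^{-10}$ we have $\|y_k\|_F\lesssim\sqrt{K/b}$ for all $k$ with $\eps_k\ge\sigma_a$. Inequality \eqref{eq:hlower}, with $l=a$ and $j=k$, gives
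$$H_k\ge\frac1{2\eps_k}\sqrt{\frac{ab}{mn}}.$$
The theorem follows from $Z_k-X=y_k/H_k$. \qed

\myparagraph{Proof of Theorem \ref{thm:exact}}
Take $a=m-r$, so that $\sigma_a=0$. Since $\Lambda\sqrt{K/(ab)}\le1$, the bound of Theorem \ref{thm:general} is at most $\eps_k\sqrt{mn/b}\le n^22^{-k}$. \qed

\myparagraph{Proof of Corollary \ref{cor:noise}}
The matrix $X'=X+\xi N$ is isotropic. A standard Gaussian $d_1\times d_2$ matrix with $d_1\le d_2$ has norm at most $3\sqrt{d_2}$, with probability at least $1-e^{-d_2/2}$. Hence $\|X'\|\le1$ with probability at least $1-e^{-n/2}$.

Condition on $X$, and choose an orthonormal basis of $\RR^n$ whose last $b$ vectors lie in $\ker X$. In this basis $X'=[X_1\ \ \xi N_2]$, where $X_1$ has $r$ columns and $N_2$ is standard Gaussian and independent of $X_1$. Choose an $a$-dimensional subspace of the left kernel of $X_1$, depending only on $X_1$. On it, $X'$ acts as $\xi$ times a standard Gaussian $a\times b$ matrix. By the min-max principle, $\sigma_a(X')\le3\xi\sqrt b$ with probability at least $1-e^{-b/2}$.

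Condition on the singular values of $X'$ and apply Theorem \ref{thm:general}. At the stopping index $\eps_k<6\xi\sqrt b$, so
$$\|Z_k-X'\|_F\le6\Lambda\xi\sqrt{Kmn/(ab)}.$$
Finally, $\|\pi_M(N)\|_F\le\Lambda\sqrt K$ with overwhelming probability. \qed

\myparagraph{Proof of Proposition \ref{prp:nuclear}}
Let $U_0$ and $V_0$ consist of the first $a$ columns of $U$ and the first $b$ columns of $V$. They span the left and right kernels of $X$. Let $J$ be obtained from $X$ by replacing its nonzero singular values by $1$. The one-sided derivative of the nuclear norm at $X$ in a direction $Y$ is
$$\langle J,Y\rangle+\|U_0^\top YV_0\|_*.$$
Take $Y=-\pi_M(J)$. The matrix $U_0^\top YV_0$ has rank at most $a$, and equals $\sqrt{ab/(mn)}$ times a submatrix of $\A Y$. So if $X$ is a minimizer and \eqref{eq:V2} holds, then
\begin{align}
\|Y\|_F\lesssim\sqrt{a^2b/(mn)}.\label{eq:nuclear}
\end{align}

Each entry of $J$ is distributed as $\rho\omega$, with $\rho$ and $\omega$ independent. Here $\rho$ is the norm of $r$ coordinates of a uniform unit vector in $\RR^m$, and $\omega$ is one coordinate of a uniform unit vector in $\RR^n$. Since $r\ge m/2$ and $m\ge\Lambda^2$, concentration on the sphere gives $\PP(\rho<1/2)\le n^{-20}$. Also $\PP(|\omega|\le\eta/\sqrt n)\le\eta$ for every $\eta>0$.

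By Markov's inequality, with probability at least $1-2\eta-2n^{-20}$, at least half of the entries of $J$ on $M$ exceed $\eta/(2\sqrt n)$ in absolute value. Then $\|Y\|_F\ge\eta\sqrt{K/(8n)}$. For $\eta=\frac12\Lambda\sqrt{a^2b/(mK)}$, this contradicts \eqref{eq:nuclear}. \qed

\end{document}
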